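# Discrete and Continuous Estimates from Two-Step Wasserstein Probability Flows

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Wasserstein Probability Flow method of Anderson and Keehan estimates a drifting distribution by penalised maximum likelihood, and its estimate for the final period is a reweighting of the observations. We ask whether this remains true for their two-step extension, which penalises changes over one period with weight $\lambda_1$ and over two periods with weight $\lambda_2$. There is a sharp threshold. If $\lambda_2\le\lambda_1/2$, the final estimate can be taken to be a reweighting of the observations, whatever the metric. For every larger ratio this fails in the plane with the $L_1$ metric. If $\lambda_2>2\lambda_1$ and the metric is Euclidean, the estimate need not even be discrete. On a set of samples of $T$ points in the plane having positive Lebesgue measure, all but $O(1/T)$ of its mass is non-atomic in every optimal solution.

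## 1 Introduction

A decision maker with nonstationary data has to decide how much each past observation says about the present. Rolling windows and exponential smoothing do this by attaching weights to the observations. The result is convenient for stochastic optimization, since it consists of finitely many scenarios, each of which has actually occurred.

The Wasserstein Probability Flow (WPF) method of Anderson and Keehan [2] does not assume that the estimate has this form. It maximizes a likelihood over arbitrary distributions, with a Wasserstein penalty on the change from each period to the next, and it is a theorem that an optimal solution can be found on the observations. Anderson and Keehan also propose an extension with a longer memory:

$$
\underset{\mathbb P_1,\ldots,\mathbb P_T}{\text{maximize}}\quad \sum_{t=1}^T\log \mathbb P_t(\{\hat\xi_t\})-\lambda_1\sum_{t=1}^{T-1}W(\mathbb P_t,\mathbb P_{t+1})-\lambda_2\sum_{t=1}^{T-2}W(\mathbb P_t,\mathbb P_{t+2}). \tag{2-WPF}
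$$

They give an example with $\lambda_1=\lambda_2$ in which an intermediate distribution places mass on a geometric median of three observations. Applications, however, use only the terminal distribution $\mathbb P_T$. So we ask when $\mathbb P_T$ is still a reweighting of the data, and whether it is at least always discrete.

Related results suggest that it should be discrete. Nonparametric maximum-likelihood estimates of mixing distributions can be taken to have finite support [7], as can Wasserstein barycentres of finitely supported distributions [1]. Carioni and Lohmann [4] prove the same for inverse problems with finite-dimensional data and a first-order Wasserstein penalty on variation in time.

The transport results rely on splitting a solution into particles that are consistent across all the penalty terms. This can fail when the terms form cycles, as they do in (2-WPF) and in Wasserstein propagation on graphs [10]. Lavenant [6, Section 5] demonstrates the failure for maps into Wasserstein space. For relaxations of continuous graphical models, Ruozzi [9] analyses the corresponding issue using graph covers. We also unroll a cycle, and we combine this with an ordering argument from Aubry–Mather theory [3, 8]. We know of no earlier result on the terminal distribution of (2-WPF).

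The paper has three main results.

(i) If $\lambda_2\le\lambda_1/2$, then the terminal distribution can be taken to be supported on the observations, for every metric and all data (Theorem 1).

(ii) For every $\lambda_2>\lambda_1/2$ there are data in the plane, with the $L_1$ metric, for which no optimal solution has this property (Theorem 2).

(iii) For every $\lambda_2>2\lambda_1$ and all large $T$, there is a positive-measure set of data in the Euclidean plane for which nearly all the terminal mass is non-atomic (Theorem 3). Thus no finite enlargement of the set of candidate points makes the problem exactly finite dimensional.

Section 2 sets out the model and some reductions. Section 3 establishes the threshold, and Section 4 constructs the continuous estimates. Section 5 discusses what remains open.

## 2 Model

We work in $\mathbb R^m$ with the $L_1$ or the Euclidean metric, unless stated otherwise. Distributions have finite first moments, and $\delta_x$ is the point mass at $x$. We use three standard facts about the first-order Wasserstein distance $W$ [11]. Optimal transportation plans exist. Plans along the edges of a tree can be glued into one joint distribution. Finally,

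$$
W(\mathbb P,\mathbb Q)=\sup\Bigl\{\int f\,d(\mathbb Q-\mathbb P): f\text{ is 1-Lipschitz}\Bigr\}, \tag{1}
$$

so $W$ is jointly convex and depends only on $\mathbb Q-\mathbb P$.

Put $\lambda=\lambda_1>0$ and $r=\lambda_2/\lambda_1$. A *link* is a pair of periods one or two apart, and has weight $1$ or $r$ respectively. For a solution $\mathbb P=(\mathbb P_1,\ldots,\mathbb P_T)$, let $C(\mathbb P)$ be the weighted sum of the Wasserstein distances over all links. The objective is then

$$
J(\mathbb P)=\sum_t\log p_t-\lambda C(\mathbb P),\qquad p_t=\mathbb P_t(\{\hat\xi_t\}).
$$

Changing $\lambda$ with $r$ fixed is equivalent to rescaling the data.

Applying a 1-Lipschitz map that fixes the observations to every $\mathbb P_t$ cannot decrease $J$. Examples are clipping the coordinates to a box containing the data and, in the Euclidean case, projecting onto the convex hull of the data.

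**Lemma 1.** *The problem (2-WPF) has an optimal solution. The vector $p=(p_1,\ldots,p_T)$ is the same in all optimal solutions, and each $p_t\ge 1/T$. For fixed $r$, this vector is locally Lipschitz in $\lambda$ and jointly continuous in $\lambda$ and the data.*

*Proof.* We may restrict to a compact box, where $J$ is weakly upper semicontinuous, so an optimal $\mathbb P$ exists. Mixing it with the constant solution $\delta_{\hat\xi_t}$ and differentiating gives $1/p_t\le T$. For any solution $\mathbb P'$, comparing $\mathbb P$ with $(\mathbb P+\mathbb P')/2$ and using $\log''\le-1$ on $(0,1]$ gives

$$
J(\mathbb P)-J(\mathbb P')\ge\tfrac14|p-p'|^2. \tag{2}
$$

This proves uniqueness of $p$.

If $\mathbb P'$ is optimal for $\lambda'$, then combining its optimality with (2) gives

$$
\tfrac14|p-p'|^2\le(1-\lambda/\lambda')\sum_t\log(p_t/p'_t).
$$

Hence $|p-p'|\le4T^{3/2}|1-\lambda/\lambda'|$.

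Finally, move each observation by at most $\epsilon$, and let $p'$ be the new optimal vector. Moving the atom of $\mathbb P_t$ at $\hat\xi_t$ along with the observation costs $O(\epsilon)$ and does not reduce $p_t$. By symmetry the optimal values differ by $O(\epsilon)$. So (2) gives $p_t\le p_t'+O(\sqrt\epsilon)$, and likewise with $p$ and $p'$ exchanged. ∎

### Grids and Outliers

For the $L_1$ metric a finite reduction survives. Define the *grid* to be the set of points whose $i$-th coordinate, for every $i$, is the $i$-th coordinate of some observation. This is Hanan's grid [5], and the following argument is standard threshold rounding.

**Proposition 1.** *With the $L_1$ metric, any solution can be replaced by one supported on the grid, without decreasing $J$ and without altering any $\mathbb P_t$ that is supported on the observations.*

*Proof.* First clip to the bounding box of the data. Let $U$ be uniform on $(0,1)$. Round a coordinate $x$ lying between consecutive grid values $a<b$ up to $b$ if $x>a+U(b-a)$, and down to $a$ otherwise. This rounding is monotone and unbiased, so it preserves $L_1$ distances in expectation. It also fixes the observations. Applying it to optimal plans on all links, some value of $U$ does not increase $C$. ∎

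Our next result shows that sufficiently remote observations behave exactly like missing data. Suppose that some observations, called *outliers*, lie at points $F_1,\ldots,F_k$ whose distances from each other and from the origin are at least $R$. The remaining observations lie within distance $\rho_0$ of the origin. The *reduced problem* is (2-WPF) with the log terms of the outliers deleted.

**Lemma 2.** *Let $r\ge1$ and use the Euclidean metric. If $R$ is large enough in terms of $\rho_0$, $T$ and a lower bound on $\lambda$, then every optimal solution has the form*

$$
\mathbb P_t=\theta\,\mathbb Q_t+\sum_{j=1}^k\theta_j\delta_{F_j},
$$

*where $\mathbb Q$ is supported within $6\rho_0$ of the origin and is optimal for the reduced problem with penalty $\theta\lambda$. The same holds in the $L_1$ metric for optimal solutions on the grid, if all the outliers equal $(R,\ldots,R)$.*

*Proof.* Put $F_0=0$, and let $\pi_j$ be the projection onto the ball of radius $\rho_0$ about $F_j$. Let $\chi_j$ equal $1$ within distance $6\rho_0$ of $F_j$ and decrease linearly to $0$ over a further distance $L$. We choose $L$ with $\lambda(L/4-\rho_0)>T$, and then $R$ so that the $\chi_j$ have disjoint supports.

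If $|x-F_j|\ge6\rho_0$, then $|\pi_jx-\pi_jy|\le|x-y|/2$ for all $y$. Indeed, $\pi_j$ is $\tfrac12$-Lipschitz outside the ball of radius $2\rho_0$, and if $y$ is inside that ball then $|x-y|\ge4\rho_0$.

Let $\mathbb P$ be optimal, with optimal plans $\gamma_e$ on the links, and put

$$
\Gamma=\sum_e\int\sum_j|\chi_j(x)-\chi_j(y)|\,d\gamma_e.
$$

For each $j$, take the image of $\chi_j\mathbb P_t$ under $\pi_j$, and add mass at $F_j$ until the total is $\max_s\int\chi_j\,d\mathbb P_s$. Summing over $j$ gives measures with a common mass $M\le1+\Gamma$ and with no smaller $p_t$. Their transport cost on link $e$ is at most

$$
\int\sum_j\Bigl(\min\{\chi_j(x),\chi_j(y)\}\,|\pi_jx-\pi_jy|+\rho_0|\chi_j(x)-\chi_j(y)|\Bigr)d\gamma_e.
$$

The first terms sum to at most $|x-y|$, and to at most $|x-y|/2$ if some $\chi_j(x)\ne\chi_j(y)$. Also $\sum_j|\chi_j(x)-\chi_j(y)|\le2|x-y|/L$. So the penalty falls by at least $\lambda(L/4-\rho_0)\Gamma$.

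If $M>1$, dividing by $M$ loses at most $T\Gamma$ in log-likelihood. If $M<1$, placing the spare mass at $\hat\xi_1$ in every period is a strict gain. Optimality therefore forces $\Gamma=0$ and $M=1$.

Thus all mass lies in the sets $\{\chi_j=1\}$, and none is transported between them. The objective splits over these sets, and by convexity of $C$ each normalised part is optimal for its own observations, with the penalty multiplied by its mass. For $j\ge1$ this part must be the constant solution $\delta_{F_j}$.

In the $L_1$ case, take $\rho_0$ large enough to cover the grid of the remaining observations. Then every $\chi_j$ is $0$ or $1$ on the full grid, and the argument applies with $\pi_j$ the identity. ∎

## 3 Support on the Observations

Terminal mass away from the observations has either stayed in one place throughout or made a last move. Cancelling that move saves its cost on one link of weight $1$, and can add the same cost on two links of weight $r$. This gives our first theorem, which holds in any Polish metric space.

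**Theorem 1.** *If $\lambda_2\le\lambda_1/2$, then any solution to (2-WPF) can be replaced, without decreasing the objective, by one whose terminal distribution is supported on the observations. If $\lambda_2<\lambda_1/2$, then every optimal solution already has this property.*

*Proof.* Let $\nu$ denote the part of the current $\mathbb P_T$ outside the set of observations. For $s=T,T-1,\ldots,1$ in turn, we arrange that

$$
\nu\le\mathbb P_t\quad\text{for all }t\ge s. \tag{3}
$$

This is immediate for $s=T$. Suppose that it holds for some $s\ge2$, and put

$$
\beta=(\nu-\mathbb P_{s-1})_+\le(\mathbb P_s-\mathbb P_{s-1})_+.
$$

By (1), an optimal plan from $(\mathbb P_{s-1}-\mathbb P_s)_+$ to $(\mathbb P_s-\mathbb P_{s-1})_+$ costs $W(\mathbb P_{s-1},\mathbb P_s)$. Take a part of this plan with second marginal $\beta$. Let $\beta'$ be its first marginal and $c$ its cost. The two marginals are mutually singular, so $c>0$ unless $\beta=0$.

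Replace $\mathbb P_t$ by $\mathbb P_t-\beta+\beta'$ for all $t\ge s$. These are distributions by (3), and no observation loses mass. The distance on link $(s-1,s)$ falls by at least $c$. The distances on $(s-2,s)$ and $(s-1,s+1)$, where these links exist, rise by at most $c$ each. By (1), all other distances are unchanged. So $J$ rises by at least $(\lambda_1-2\lambda_2)c$.

The new $\nu$ is at most $\nu-\beta+\beta'$, and therefore satisfies (3) for $t\ge s$. It also satisfies it for $t=s-1$, because

$$
\nu-\beta+\beta'\le\mathbb P_{s-1}\wedge\mathbb P_s+(\mathbb P_{s-1}-\mathbb P_s)_+=\mathbb P_{s-1}.
$$

Once (3) holds for $s=1$, move $\nu$ to $\hat\xi_1$ in every period. This leaves $C$ unchanged, and strictly increases $J$ unless $\nu=0$. This proves the first statement. If $\lambda_1>2\lambda_2$ and the original solution is optimal, then every $\beta$ and the final $\nu$ must vanish, so nothing was changed. ∎

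*Remark (Longer Memory).* The same proof applies with penalties $\lambda_kW(\mathbb P_t,\mathbb P_{t+k})$ for several lags $k$, under the condition $\lambda_1\ge\sum_{k\ge2}k\lambda_k$.

The condition may look wasteful, since it allows both two-step links to oppose the one-step link. We will show that this can happen at optimality. First we need a way to fix the initial state.

**Lemma 3.** *Suppose that the first $n$ observations are at the origin, and that an optimal solution is supported in a set of diameter $\Delta$. If $n>1+(1+2r)\lambda\Delta$, then $\mathbb P_t=\delta_0$ for $t\le n$.*

*Proof.* Put $d_t=W(\mathbb P_t,\delta_0)\le\Delta(1-p_t)$ and $c_t=(1+r)d_t+rd_{t-1}$. Replacing the first $n$ distributions by $\delta_0$ gains at least $\sum_{t\le n}d_t/\Delta$ in log-likelihood. It adds at most $c_n$ to the links leaving these periods. For each $2\le j\le n$, it saves at least

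$$
\sum_{t=j+1}^n\bigl(d_t-d_{t-1}+r(d_t-d_{t-2})\bigr)=c_n-c_j
$$

on the links within them. So $C$ rises by at most $\min_jc_j\le(1+2r)\sum_{t\le n}d_t/(n-1)$. The replacement is a strict improvement unless every $d_t=0$. ∎

**Theorem 2.** *For every $\lambda_2>\lambda_1/2$ there are observations in $\mathbb R^2$ such that, with the $L_1$ metric, no optimal terminal distribution is supported on the observations. For $\lambda_2>\lambda_1$ this also holds with the Euclidean metric.*

*Proof.* By rescaling we may choose $\lambda$. In the $L_1$ case, Proposition 1 allows us to consider only optimal solutions on the grid.

*Case $r>1$.* Take $T=9$, with $\hat\xi_2=-\hat\xi_4=(1,0)$, $\hat\xi_6=-\hat\xi_8=(0,1)$, and an outlier at $(R,R)$ in each odd period. By Lemma 2 and clipping, it suffices to consider an optimal reduced solution $\mathbb Q$ in $[-1,1]^2$. If $4(2+2r)\lambda<1$, moving stray mass to the observation is a strict improvement, so $\mathbb Q_t=\delta_{\hat\xi_t}$ for even $t$.

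Apply the triangle inequality along the four paths of periods

$$
(2,3,4),\quad(2,1,3,5,4),\quad(6,7,8),\quad(6,5,7,9,8).
$$

This shows that the links meeting odd periods cost at least $8+(r-1)\sum_{t\text{ odd}}W(\mathbb Q_t,\mathbb Q_{t+2})$. Placing all odd periods at the origin costs $8$. Hence the odd $\mathbb Q_t$ coincide and lie on both coordinate axes. Thus $\mathbb Q_9=\delta_0$, and the origin is not an observation.

*Case $1/2<r\le1$.* Take $\lambda=1$ and $k$ large. Begin with enough observations at the origin for Lemma 3 to apply. Number the next five periods $1,\ldots,5$, and set

$$
\hat\xi_1=(10,-1),\qquad\hat\xi_2=(11,0),\qquad\hat\xi_3=(0,k),\qquad\hat\xi_4=\hat\xi_5=(11,k).
$$

The grid is $\{0,10,11\}\times\{-1,0,k\}$. Let $z=(10,0)$, and define $q<p$ by

$$
1/p=13/2+12r,\qquad 3/q=(1+2r)k+12+20r.
$$

Consider the solution that has the following masses, with all remaining mass at the origin:

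$$
\mathbb P_1:\ p\delta_{\hat\xi_1},\qquad\mathbb P_2:\ p\delta_{\hat\xi_2},\qquad\mathbb P_t:\ (p-q)\delta_{\hat\xi_2}+q\delta_z+q\delta_{\hat\xi_t}\quad(t=3,4,5). \tag{4}
$$

We certify its optimality using (1), with a function $f_t$ on link $(t-1,t)$ and a function $g_t$ on link $(t-2,t)$. At a grid point $(x,y)$ write $A=\min\{x,10\}$, $B=(x-10)_+$ and $D=y_-\mathbb I\{x\ge10\}$, where $y_\pm=\max\{\pm y,0\}$. Set $f_1=g_1=g_2=x+|y|$ and

$$
\begin{aligned}
f_2&=\tfrac{11+5r}{20}A+B-D+y_+,& g_3&=-\tfrac14A+B-D+y_+,\\
f_3&=-\tfrac{3r}4A-B+\tfrac r2D+y_+,& g_4&=A+\tfrac{1-r}rB+\tfrac12y_-+y_+,
\end{aligned}
$$

$$
(f_4,f_5,g_5)=\begin{cases}\bigl(-\tfrac r2g_4,\ \tfrac r2g_4,\ -\tfrac12g_4\bigr)&\text{if }y\le0,\\[2pt] \bigl(x+(1+\tfrac r2)k-\tfrac1q,\ \ \tfrac1q-r(11+\tfrac k2),\ \ x+\tfrac k2\bigr)&\text{if }y=k.\end{cases}
$$

On the top row, the last three functions are $(4-r)k/6$, $(2+r)k/6$ and $k/2$, up to $O(1)$. So for large $k$ every function has slope at most $1$ in absolute value on every grid edge, and is therefore 1-Lipschitz on the grid. The hypothesis $r>1/2$ enters through $(1-r)/r<1$.

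Put $v_t=f_t+rg_t-f_{t+1}-rg_{t+2}$, omitting terms with index above $5$. Then

$$
v_1=\tfrac{9+20r}{20}A+(1+r)(y_-+D),\qquad v_2=\tfrac{11+20r}{20}A+(1+2r)B+\tfrac r2y_--(1+\tfrac r2)D.
$$

For $y\le0$ we have $v_3=\frac r2(y_--D)$ and $v_4=v_5=0$. For $y=k$ these three functions equal $1/q+O(1)>0$. Thus every $v_t\ge0$. Moreover, $v_t(\hat\xi_t)$ equals $1/p$ for $t\le2$ and $1/q$ for $t\ge3$. Consequently

$$
J(\mathbb P)\le\sum_{t=1}^5\Bigl(\log p_t-\int v_t\,d\mathbb P_t\Bigr)\le2\log p+3\log q-5. \tag{5}
$$

The solution (4) gives equality in the second inequality. It gives equality in the first because the links from the initial periods start at the origin, and the other links need only the following moves. Along each of them the relevant function increases by the distance travelled.

| Link | Moves |
|---|---|
| $(1,2)$ | $\hat\xi_1\to\hat\xi_2$ |
| $(1,3)$ | $\hat\xi_1\to\hat\xi_2,\quad \hat\xi_1\to z,\quad 0\to\hat\xi_3$ |
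| $(2,3)$ | $\hat\xi_2\to z,\quad 0\to\hat\xi_3$ |
| $(2,4)$ | $0\to z,\quad \hat\xi_2\to\hat\xi_4$ |
| $(3,4)$ and $(3,5)$ | $\hat\xi_3\to\hat\xi_4$ |

Every optimal grid solution therefore gives equality in (5). So it has the same $p_t$ as (4), and $\mathbb P_t$ is carried by $\{v_t=0\}\cup\{\hat\xi_t\}$. Also, no mass crosses a grid edge on which the function for that link has absolute slope below $1$.

From $v_2$ we obtain $\mathbb P_2(x>0)=\mathbb P_2(x>10)=p$ and $\mathbb P_2(y<0)=0$. The slopes of $f_3$ give $\mathbb P_3(x>0)=p$ and $\mathbb P_3(y<0)=0$, so $\mathbb P_3(\{z,\hat\xi_2\})=p$. The slopes of $g_4$ give $\mathbb P_4(x>10)=p$, of which $q$ is at $\hat\xi_4$. The slopes of $f_4$ and $f_5$ show that $\mathbb P_3$, $\mathbb P_4$ and $\mathbb P_5$ agree on $\{y\le0\}$. Hence $\mathbb P_5(\{z\})=q>0$, and $z$ is not an observation. ∎

## 4 Continuous Terminal Distributions

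With the $L_1$ metric there is always a discrete optimal solution, by Proposition 1. This section shows how different the Euclidean case can be.

**Theorem 3.** *Let $\lambda_2>2\lambda_1$, and use the Euclidean metric on $\mathbb R^2$. There are integers $k$ and $T_0$, depending only on $\lambda_2/\lambda_1$, with the following property. For every $T\ge T_0$ there is a set of data $(\hat\xi_1,\ldots,\hat\xi_T)$ of positive Lebesgue measure on which every optimal terminal distribution has exactly $k$ atoms, each of mass less than $1/(T-2)$.*

In the construction, three periods form a triangle of links. Following the optimal plans once around the triangle does not return a particle to its starting point. Instead it rotates the quantiles of a distribution through a fraction $\alpha$ of a full turn, where $\alpha$ is determined by the likelihood. If $\alpha$ is irrational, this excludes atoms.

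### 4.1 Rotations

We start with a one-dimensional statement. It adapts the non-crossing argument of Aubry–Mather theory [3, 8].

**Lemma 4.** *Let $I$ be a compact interval. Suppose that $h_0,h_1\in C^2(I^2)$ satisfy, for all $y,y',y''\in I$ and $b\in\{0,1\}$,*

$$
\partial_{12}h_b<0,\qquad\partial_1h_1(y,y')<\partial_1h_0(y,y''),\qquad\partial_2h_1(y',y)>\partial_2h_0(y'',y). \tag{6}
$$

*Let $(Y,b,Y')$ minimize $\mathbb E\,h_b(Y,Y')$ over random triples in $I\times\{0,1\}\times I$ for which $\Pr(b=1)=\alpha$ and $Y$, $Y'$ have the same law. If $\alpha$ is irrational and the support of $Y$ lies in the interior of $I$, then $Y$ has no atoms.*

*Proof.* Exchanging the first coordinates of two points in the support of the triple preserves the constraints, so it cannot reduce their total cost. By (6), $\partial_1h_b(y,y')$ is strictly decreasing in $(b,y')$ for the lexicographic order. Hence $Y$ and $(b,Y')$ are monotonically coupled. Exchanging last coordinates shows in the same way that the values of $Y'$ when $b=1$ are no larger than its values when $b=0$.

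Let $g$ be the quantile function of $Y$. Put $Ru=u+\alpha\bmod1$ and $\beta(u)=\mathbb I\{u\ge1-\alpha\}$. The two orderings show that the triple has the law of $(g(U),\beta(U),g(RU))$, with $U$ uniform on $(0,1)$. Adding a small bounded function to $g$ keeps this triple feasible, so for almost every $u$,

$$
\partial_1h_{\beta(u)}\bigl(g(u),g(Ru)\bigr)+\partial_2h_{\beta(R^{-1}u)}\bigl(g(R^{-1}u),g(u)\bigr)=0.
$$

Suppose that $g$ is constant on an open interval $K\subset(0,1)$. Both terms are then nonincreasing on $K$ by (6). For the second term, note that $\beta(R^{-1}u)$ changes from $1$ to $0$ at $u=\alpha$. Both terms must therefore be constant, and constancy of the first makes $\beta$ and $g\circ R$ constant on $K$.

Thus $1-\alpha\notin K$, and $RK$ is another open subinterval of $(0,1)$ on which $g$ is constant. By induction, no $R^jK$ contains $1-\alpha$. This is impossible for an irrational rotation. ∎

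### 4.2 Construction of the Data

Fix $r>2$. Periods $3$ and $4$, and the odd periods $5,7,\ldots,T_0$, will have distinct outliers as their observations. Let $k$ be the number of these periods. One even period $d$ is called the *switch*, and all remaining periods are *anchors*. To obtain $T>T_0$ periods, we prepend anchors numbered $0,-1,\ldots$ with observations at the origin.

Write $\langle x\rangle=x/|x|$. We assign a reference position $z_t$ to each period. If $z_s\ne z_t$ and the periods are joined by a link of weight $a$, we call $a\langle z_s-z_t\rangle$ the *pull* of $s$ on $t$.

**The triangle.** For $H>2$, define an acute angle $\varphi$ by $r\cos\varphi=H/\sqrt{1+H^2}$, and set

$$
z_3=(-2,0),\qquad z_4=(-1,-H),\qquad z_5=(0,0),
$$

$$
z_2=z_4+\ell(-\sin\varphi,-\cos\varphi),\qquad z_6=z_4+\ell'(\sin\varphi,-\cos\varphi).
$$

The four pulls on period $4$ balance for any $\ell,\ell'>0$.

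Let $N(\ell')$ be the length of the total pull of periods $3,4,6$ on period $5$. By symmetry, $N(\ell)$ is the length of the total pull of periods $2,4,5$ on period $3$. We have $N(0)>r$, because the angle of the triangle at $z_5$ is acute. On the other hand,

$$
\lim_{H\to\infty}\lim_{\ell'\to\infty}N(\ell')^2=\bigl(r-\sqrt{1-r^{-2}}\bigr)^2+(1+r^{-1})^2=r^2-2\sqrt{r^2-1}+2+2/r<r^2.
$$

We can therefore fix $H$, $\ell$ and $\ell'$ with $N(\ell')<r=N(\ell)$. Write the pull of periods $2,4,5$ on period $3$ as $ru$. The unit vector $u$ has $u_1>1/2$ and $u_2<0$. We balance this pull by setting $z_1=z_3-\epsilon u$, with $\epsilon>0$ to be fixed below.

**The later periods.** Put $z_7=z_9=\cdots=z_{T_0}=0$. Each even period $s\ge6$ then has two links of weight $1$ to the origin. We choose the directions $e_s=\langle z_s\rangle$ by specifying a walk with steps of length $2$:

$$
S_6=-r\langle z_3\rangle-\langle z_4\rangle,\qquad S_{s+2}=S_s-2e_s,\qquad S_{T_0+1}=0.
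$$

Ending at zero means that the pulls on all the periods at the origin balance in total.

The first step is determined by $z_6$, and its midpoint has norm $N(\ell')<r$. Next, step towards the origin until the walk is in the closed disc of radius $2$. Any point of this disc can be joined to the origin by two steps within the disc, which we denote by $\rightsquigarrow$. With $e=\langle(-1,1)\rangle$ and $e'=\langle(-1,3)\rangle$, finish the walk as follows:

$$
\rightsquigarrow0\to(2,0)\to0\to(0,2)\to0\rightsquigarrow e\to3e\to e\to-e\to-e-2e'\to-e\rightsquigarrow0.
$$

This determines $T_0$. The switch $d$ is the index of the step from $e$ to $-e$. By construction,

$$
\tfrac12|S_s+S_{s+2}|<r\quad\text{for every step},\qquad|S_{d+2}|=1<r-1. \tag{7}
$$

For the four displayed steps along the axes, put $z_s=\eta e_s$, where $0<\eta\le1/10$. Put $z_{d-2}=z_d=(-1,1)$ and $z_{d+2}=(-1,3)$. Put $z_s=e_s$ for the other even $s\ge8$.

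Each anchor has observation $\hat\xi_t=z_t$. The switch has the distant observation

$$
\hat\xi_d=\rho(e+\eta n),\qquad n=\langle(1,1)\rangle.
$$

We choose $\epsilon$ small, then $\rho$ large, and then $\eta$ small. We then allow the observations of the anchors and the switch to vary in a small open set. The outliers are placed last.

### 4.3 Reduction to One Dimension

Let $\mathbb Q$ be optimal for the reduced problem with a penalty $\kappa$ satisfying

$$
1.1\le(2+2r)\rho\kappa\le1.4. \tag{8}
$$

In this subsection we assume that $\mathbb Q$ is supported in the convex hull of the remaining observations. For large $\rho$, this hull has diameter at most $1.01\rho$.

**Lemma 5.** *If $\rho$ is large enough, then $\mathbb Q_t=\delta_{\hat\xi_t}$ for every anchor $t$.*

*Proof.* Let $\sigma_t=1-\mathbb Q_t(\{\hat\xi_t\})$, and let $\sigma$ be the sum of these over the anchors. Replacing all the anchor distributions by point masses gains at least $\sigma$ in log-likelihood.

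The distance between two anchors $s,t$ rises by at most $(\sigma_s+\sigma_t)|\hat\xi_s-\hat\xi_t|$. The links from any anchor to non-anchors have total weight at most $2+r<\frac23(2+2r)$. By (8), the penalty rises by at most

$$
\kappa\bigl(1.01(2+r)\rho+O(1)\bigr)\sigma\le\bigl(0.95+O(1/\rho)\bigr)\sigma.
$$

Hence $\sigma=0$. ∎

We now cut the triangle open along the perpendicular bisector of $[z_3,z_4]$. Parametrise this line by

$$
\zeta(y)=\tfrac12(z_3+z_4)+y\tau,\qquad\tau=\langle(H,1)\rangle.
$$

Suppose that the odd periods from $5$ onwards share a position $c$. Put $x_d=\hat\xi_d$ if $b=1$ and $x_d=\hat\xi_{d-2}$ if $b=0$, and put $x_s=\hat\xi_s$ for anchors. Define

$$
\begin{aligned}
G_4(y,c)&=\min_x\ |x-\zeta(y)|+r|x-\hat\xi_2|+r|x-\hat\xi_6|+|x-c|,\\
G_3(y',c)&=\min_x\ |x-\zeta(y')|+r|x-\hat\xi_1|+|x-\hat\xi_2|+r|x-c|,\\
h_b(y,y')&=\min_c\ G_4(y,c)+G_3(y',c)+2\sum_{s\ge6\text{ even}}|c-x_s|.
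\end{aligned}
$$

All three minimizations are convex. Write $c_b(y,y')$ for the minimizer in the last, and let $I=[-\eta^{3/2},\eta^{3/2}]$.

**Lemma 6.** *If $\epsilon$ and then $\eta$ are small enough, the following hold for all data near those constructed above.*

*(a) The functions $h_0,h_1$ are smooth on $I^2$ and satisfy (6).*

*(b) Each $c_b$ is injective on $I^2$, and $|c_b|<\eta^2$.*

*(c) For each $(b_j)\in\{0,1\}^{\mathbb Z}$, the equations*

$$
\partial_2h_{b_{j-1}}(y_{j-1},y_j)+\partial_1h_{b_j}(y_j,y_{j+1})=0,\qquad j\in\mathbb Z, \tag{9}
$$

*have a unique solution in $I^{\mathbb Z}$. It lies in $(\frac12I)^{\mathbb Z}$ and depends measurably on $(b_j)$.*

*Proof.* First use the unperturbed data. Since the pulls balance, the minimizer defining $G_t(0,0)$ is $z_t$, for $t=3,4$. The Hessian in $x$ is positive definite there. So $G_t$ is smooth near $(0,0)$, and it does not depend on $\eta$.

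The bisector is perpendicular to the link, so $\partial_yG_t(0,0)=0$. Also $\partial_{yy}G_t(0,0)>0$. Indeed, the Hessian in $x$ is positive definite even without the term involving $\zeta$, so the joint Hessian in $(x,y)$ is positive definite.

We next find the direction of $w_t=\partial_y\nabla_cG_t(0,0)$. A segment with weight $a_i$, length $\ell_i$ and direction $u^i$ contributes $(a_i/\ell_i)u^{i\perp}(u^{i\perp})^{\mathsf T}$ to the Hessian in $x$. In the plane, the inverse Hessian is therefore a positive multiple of $\sum_i(a_i/\ell_i)u^i(u^i)^{\mathsf T}$. Implicit differentiation shows that $w_t$ is a positive multiple of

$$
-\,\omega\sum_i\frac{a_i}{\ell_i}(\omega\cdot u^i)(\tau\cdot u^i),
$$

where $\omega$ is any nonzero normal to $[z_t,z_5]$. Only the two segments to anchors contribute to this sum.

For $t=4$, take $\omega=(H,-1)$. Both terms have the sign of $H^2\sin^2\varphi-\cos^2\varphi$, which is positive. For $t=3$, take $\omega=(0,1)$. For small $\epsilon$ the term from period $1$ dominates, and it has the sign of $u_2(Hu_1+u_2)$, which is negative. Thus $w_4$ and $w_3$ are positive multiples of $(-H,1)$ and $(0,1)$. They are linearly independent, and

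$$
w_4\cdot w_3>0,\qquad w_4\cdot n<0<w_3\cdot n. \tag{10}
$$

Now let $\eta\to0$, and consider the function of $c$ minimized in $h_b$, with $y,y'\in I$. On $|c|\le\eta^2$, the four nearby anchors make its Hessian $M=(4/\eta)\mathrm{Id}+O(1)$. Its gradient at $c=0$ vanishes when $b=y=y'=0$, and in general equals $-2b\eta n+O(\eta^{3/2})$. Hence

$$
c_b(y,y')=\tfrac12b\eta^2n+O(\eta^{5/2}).
$$

Implicit differentiation gives, uniformly on $I^2$,

$$
\partial_1c_b=-\tfrac\eta4\bigl(w_4+o(1)\bigr),\qquad\partial_2c_b=-\tfrac\eta4\bigl(w_3+o(1)\bigr).
$$

Since $I^2$ is convex, this proves (b).

We have $\partial_1h_b=\partial_yG_4(y,c_b)$ and $\partial_2h_b=\partial_yG_3(y',c_b)$. Therefore

$$
\begin{aligned}
\partial_{12}h_b&=-\tfrac\eta4\bigl(w_4\cdot w_3+o(1)\bigr),\\
\partial_1h_1(y,y')-\partial_1h_0(y,y'')&=\tfrac12\eta^2\bigl(w_4\cdot n+o(1)\bigr),\\
\partial_2h_1(y',y)-\partial_2h_0(y'',y)&=\tfrac12\eta^2\bigl(w_3\cdot n+o(1)\bigr).
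\end{aligned}
$$

Together with (10), these give (a).

Let $E_j(y)$ be the left-hand side of (9), and put $a=\partial_{yy}G_3(0,0)+\partial_{yy}G_4(0,0)>0$. Then $E_j(0)=O(\eta^2)$ and $\partial E_j/\partial y_j=a+o(1)$, while the other two partial derivatives are $O(\eta)$. So $y\mapsto y-E(y)/a$ is a contraction of $I^{\mathbb Z}$, in the supremum norm, with values in $(\frac14I)^{\mathbb Z}$. Iterating from zero proves (c).

For fixed $\eta$, all these functions depend smoothly on the observations. Each conclusion rests on strict inequalities over compact sets, so it persists for nearby data. ∎

The next result shows that this one-dimensional problem describes the optimal solution exactly.

**Proposition 2.** *Let $\alpha=\mathbb Q_d(\{\hat\xi_d\})$. Then $\mathbb Q_d=\alpha\delta_{\hat\xi_d}+(1-\alpha)\delta_{\hat\xi_{d-2}}$, and every other $\mathbb Q_t$ is supported in a disc that does not depend on $\rho$. If $\alpha$ is irrational, then $\mathbb Q_{T_0}$ has no atoms.*

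*Proof.* The anchors are fixed by Lemma 5. We bound $C$ from below using

$$
W(\mathbb Q_d,\mathbb Q_{d+1})\ge W(\mathbb Q_{d-1},\mathbb Q_d)-W(\mathbb Q_{d-1},\mathbb Q_{d+1}).
$$

This deletes the link $(d,d+1)$, gives $(d-1,d)$ weight $2$, and gives $(d-1,d+1)$ weight $r-1$. Nothing is lost when $\mathbb Q_{d-1}=\mathbb Q_{d+1}$.

Apart from $(3,4)$, the links among non-anchors now form a tree. Glue optimal plans along it to obtain a random configuration $x=(x_t)$. Then use an optimal plan on $(3,4)$ to form a stationary Markov chain $(x^j)_{j\in\mathbb Z}$ of such configurations, in which $(x_3^{j-1},x_4^j)$ follows that plan. Put $b_j=\mathbb I\{x^j_d=\hat\xi_d\}$.

Let $\Phi_b(x)$ be the weighted length of all the modified links other than $(3,4)$, where $x_d$ is fixed at $\hat\xi_d$ if $b=1$ and is free if $b=0$. Then

$$
C(\mathbb Q)\ge\mathbb E\bigl[\Phi_{b_0}(x^0)+|x_3^{-1}-x_4^0|\bigr]. \tag{11}
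$$

Let $(y_j)$ solve (9) for this sequence $(b_j)$. By uniqueness, it is jointly stationary with $(x^j)$. Let $\bar x^j$ be the minimizing configuration in the definition of $h_{b_j}(y_j,y_{j+1})$. The points $\bar x_3^{j-1}$ and $\bar x_4^j$ lie on opposite sides of the bisector, and (9) says that the path between them through $\zeta(y_j)$ is straight. Put $a_j=\langle\bar x_3^{j-1}-\bar x_4^j\rangle$.

We claim that $\bar x^0$ is the unique minimizer of the convex function

$$
\Psi(x)=\Phi_{b_0}(x)+a_1\cdot x_3-a_0\cdot x_4.
$$

The first-order conditions hold for $x_3$, for $x_4$, and for a common displacement of $x_5,x_7,\ldots,x_{T_0}$. It remains to supply subgradients on the links of length zero.

The link $(s-1,s+1)$, for even $s\ge6$, must carry the total pull of the even periods on the odd periods after $s$. Up to $O(\eta)$, this is $(S_s+S_{s+2})/2$ if $s\ne d$, and $S_{d+2}$ if $s=d$. By (7), its length is strictly less than the weight of the link. When $b_0=0$, the link $(d-2,d)$ also has length zero. Up to $O(\eta)$ it must carry $r(0,1)-2e$, whose squared length is $r^2-2\sqrt2\,r+4<r^2$.

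So $\bar x^0$ is a minimizer, and the strict inequalities force these links to have length zero at every minimizer. Subject to this, $\Psi$ has a positive definite Hessian at $\bar x^0$. Indeed, $x_4$ and $x_5$ each have two non-parallel links to anchors, and $x_3$ has non-parallel links to $\hat\xi_1$ and $x_5$. This proves the claim.

By stationarity, $\mathbb E[a_0\cdot x_3^{-1}]=\mathbb E[a_1\cdot x_3^0]$, and similarly for $\bar x$. So (11) gives

$$
C(\mathbb Q)\ge\mathbb E\Psi(x^0)\ge\mathbb E\Psi(\bar x^0)=K(\alpha)+\mathbb E\,h_{b_0}(y_0,y_1), \tag{12}
$$

where $K(\alpha)$ is the cost of the links among the anchors and the switch.

Conversely, take any triple $(Y,b,Y')$ that is feasible in Lemma 4. The marginals of its minimizing configuration form a solution with the same likelihood as $\mathbb Q$. Since $\zeta(Y)$ and $\zeta(Y')$ have the same law, the triangle inequality on link $(3,4)$ bounds its cost by $K(\alpha)+\mathbb E\,h_b(Y,Y')$.

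Optimality of $\mathbb Q$ now has two consequences. First, (12) is an equality, so $x^0=\bar x^0$ almost surely. This gives the statements about supports. Second, $(y_0,b_0,y_1)$ is a minimizer in Lemma 4. If $\alpha$ is irrational, then $y_0$ has no atoms. By Lemma 6(b), neither does $x^0_{T_0}=c_{b_0}(y_0,y_1)$. ∎

### 4.4 How Often Is the Rotation Irrational?

It is still conceivable that $\alpha$ locks onto rational values for almost all data. The strict concavity of the likelihood, expressed in Lemma 1, prevents this.

*Proof of Theorem 3.* Put $\kappa_0=1/((2+2r)\rho)$. Under (8), Proposition 2 shows that moving mass between the two positions of the switch changes $C$ at rate $(2+2r)|\hat\xi_d|+O(1)$. Moving mass away from $\hat\xi_d$ shows that $\alpha<1$. Considering both directions then gives

$$
\frac1\alpha=\frac{\kappa}{\kappa_0}\bigl(1+O(\eta+1/\rho)\bigr). \tag{13}
$$

The same description of the supports gives $\kappa C(\mathbb Q)<2$.

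Let $\mathcal U$ be a nonempty open set of data on which Proposition 2 holds, and on which the outliers are remote enough for Lemma 2 to apply whenever $\lambda\ge\kappa_0$. Write $\kappa=\theta\lambda$ and $\alpha=p_d/\theta$. Each $\theta_j$ is one of the $p_t$, and $1/T\le\theta\le1$. By Lemma 1, both $\kappa$ and $\alpha$ are locally Lipschitz in $\lambda$ and jointly continuous in $\lambda$ and the data.

Fix data in $\mathcal U$. As $\lambda$ runs from $1.1\kappa_0$ to $1.4T\kappa_0$, there is a subinterval on which (8) holds and both of its bounds are attained. By (13), $\alpha$ is not constant on this subinterval, so its range contains an interval. A Lipschitz function maps null sets to null sets. Hence $\alpha$ is irrational for a set of these $\lambda$ of positive measure.

By Fubini's theorem, there is a single $\lambda$ for which (8) holds and $\alpha$ is irrational on a positive-measure subset of $\mathcal U$. Take any optimal solution for such data, with reduced part $\mathbb Q$. Projecting $\mathbb Q$ onto the convex hull of the remaining observations preserves optimality, and so preserves $\alpha$ and $C(\mathbb Q)$. By Proposition 2 the projected terminal distribution has no atoms, and hence neither does $\mathbb Q_{T_0}$. The only terminal atoms are therefore the $k$ outliers.

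Their masses maximize $(T-k)\log\theta+\sum_j\log\theta_j-\theta\lambda C(\mathbb Q)$ subject to $\theta+\sum_j\theta_j=1$. The first-order conditions give

$$
1/\theta_j=T-\kappa C(\mathbb Q)>T-2.
$$

Finally, rescaling the data turns $\lambda$ into the prescribed $\lambda_1$. ∎

## 5 Discussion

Theorems 1 and 2 give a simple rule for adding memory to WPF. A two-step weight of at most half the one-step weight keeps the terminal scenarios among the observations, and no larger ratio guarantees this. Theorem 1 says nothing about the earlier distributions, so it does not restore the network-flow algorithm of [2].

The results also separate the two metrics. With $L_1$, Proposition 1 reduces (2-WPF) to a convex program on at most $T^m$ points, which has polynomial size for fixed $m$. With the Euclidean metric and $r>2$, Theorem 3 rules out any exact reduction to finitely many points. This adds a structural reason to the empirical case for $L_1$ made in [2].

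The continuous estimates occur with positive probability under any sampling model in the plane with an everywhere positive joint density. We have not estimated this probability, and the set in our construction is very small. The theorem does not say that such estimates are common in applications.

Two questions remain for the Euclidean metric. We have not determined whether the terminal distribution can be forced off the observations when $1/2<r\le1$, or whether it can be forced to have a continuous part when $1/2<r\le2$.

## References

[1] E. Anderes, S. Borgwardt & J. Miller. 'Discrete Wasserstein barycenters: optimal transport for discrete data'. *Mathematical Methods of Operations Research* 84 (2016).

[2] E. J. Anderson & D. S. T. Keehan. 'Nonstationary distribution estimation via Wasserstein probability flows'. arXiv:2507.05893 (2025).

[3] S. Aubry & P. Y. Le Daeron. 'The discrete Frenkel–Kontorova model and its extensions I: exact results for the ground-states'. *Physica D* 8 (1983).

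[4] M. Carioni & J. Lohmann. 'Sparsity for dynamic inverse problems on Wasserstein curves with bounded variation'. arXiv:2505.07314 (2025).

[5] M. Hanan. 'On Steiner's problem with rectilinear distance'. *SIAM Journal on Applied Mathematics* 14 (1966).

[6] H. Lavenant. 'Harmonic mappings valued in the Wasserstein space'. *Journal of Functional Analysis* 277 (2019).

[7] B. G. Lindsay. 'The geometry of mixture likelihoods: a general theory'. *Annals of Statistics* 11 (1983).

[8] J. N. Mather. 'Existence of quasi-periodic orbits for twist homeomorphisms of the annulus'. *Topology* 21 (1982).

[9] N. Ruozzi. 'Exactness of approximate MAP inference in continuous MRFs'. *Advances in Neural Information Processing Systems* 28 (2015).

[10] J. Solomon, R. Rustamov, L. Guibas & A. Butscher. 'Wasserstein propagation for semi-supervised learning'. *International Conference on Machine Learning* (2014).

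[11] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
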